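# Selection of global minima by the data order from a geometric control perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the order of the training examples can choose the point to which stochastic gradient descent converges. The examples, the initialization and the learning rates are fixed, and every example is used once per epoch. On a manifold of minimizers, the permutations generate a polytope of velocities. When the squared learning rates are not summable, the order can select any limit in the connected region where this polytope surrounds the origin. We verify this condition for deep softplus, GELU and SiLU networks trained on enough noisy labels. The key step shows that, for $D$ parameters and width $N$, the gradients at $19D/N$ generic inputs and their pairwise Lie brackets span the parameter space. For a centered and rescaled network trained on $m$ distinct inputs, the order alone can then prescribe the predictions at $D-m$ unseen inputs while training converges to a global minimizer. If the squared learning rates are summable, or if the labels are noiseless, the influence of the order vanishes as the learning rates are scaled down.

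## 1 Introduction

An overparameterized network has a continuum of global minimizers, and they disagree away from the training set. The theory of implicit bias asks which of them **Stochastic Gradient Descent** (SGD) returns. For randomly ordered data, the known answers describe a preference for flatness. They come from expansions in the learning rate [1, 2, 3] and from the slow motion of SGD along the minimizers [4, 5, 6]. Shumailov et al. [7] found experimentally that a chosen order of unmodified examples can degrade a model or install a backdoor. This raises a basic question: *which models can SGD be made to converge to by changing only the order of the data?*

To our knowledge, the existing analyses of this effect are local. The difference between two orders is governed by the **Lie bracket** of the gradients [8], and the bracket has been used to rank and correct training orders [9, 10, 11]. These expansions do not describe the limit of training. Lie brackets also identify parametrizations that are equivalent to mirror descent [12] and invariants of training that hold for all datasets [13, 14]. Those results do not say what can be reached with one finite dataset. Bad global minimizers have been reached experimentally by choosing the initialization [15], which we keep fixed.

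**Our contribution:** We answer the question for small learning rates $\alpha_k$.

- When $\sum\alpha_k^2=\infty$, we give a necessary condition and a sufficient condition for a minimizer to be the limit under some order (Theorem 3.2). When $\sum\alpha_k^2$ is small, or when the model interpolates, all orders have nearly the same limit (Theorem 3.3).
- In regression, the sufficient condition follows from enough label disagreement and a rank condition on Lie brackets (Proposition 4.2).
- We prove the rank condition for networks of any depth, with all layers trained and far fewer inputs than parameters (Theorem 5.1).
- We deduce that the order can prescribe $D-m$ test predictions in the lazy scaling (Theorem 6.1). Without that scaling it can select any point of an open set of minimizers, and for one hidden layer almost any point of a connected component (Theorem 6.2).

## 2 Background on epochs near a manifold of minimizers

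Let $f_1,\dots,f_n:\mathbb R^D\to\mathbb R$ be smooth and let $f=\sum_a f_a$. Epoch $k$ starts at $\theta_k$, takes a permutation $\pi_k$, and applies $\theta\leftarrow\theta-\alpha_k\nabla f_{\pi_k(s)}(\theta)$ for $s=1,\dots,n$ to produce $\theta_{k+1}$. An **order** is a sequence $(\pi_k)$. We always assume $\alpha_k>0$ and $\sum\alpha_k=\infty$, and we write $\bar\alpha=\sup_k\alpha_k$.

By Taylor's formula, one epoch maps $\theta$ to

$$
\theta^+=\theta-\alpha\nabla f(\theta)+\alpha^2Q_\pi(\theta)+O(\alpha^3),\qquad Q_\pi=\sum_{s<t}\nabla^2f_{\pi(t)}\nabla f_{\pi(s)},\tag{1}
$$

uniformly on compact sets. With $[F,G]=(\nabla G)F-(\nabla F)G$, we have

$$
Q_\pi=\tfrac12\nabla^2f\,\nabla f-\nabla R+\tfrac12\sum_{s<t}[\nabla f_{\pi(s)},\nabla f_{\pi(t)}],\qquad R=\tfrac14\sum_a\|\nabla f_a\|^2.\tag{2}
$$

The regularizer $R$ is the one found in [2], and the bracket term for two steps appears in [8].

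Let $M$ be a smooth embedded submanifold of positive dimension. Assume that at each $z\in M$ the gradient of $f$ vanishes and $\nabla^2f(z)$ is positive semidefinite with kernel $T_zM$. Let $U$ be the set of points from which the gradient flow of $f$ converges to a point of $M$, and let $\Pi:U\to M$ give that limit. We use the standard fact that $U$ is an open neighborhood of $M$ and $\Pi$ is $C^2$ [16, 17]. Following SGD through $\Pi$ is the method of [18, 6].

Since $\Pi$ is constant on flow lines, $(\nabla\Pi)\nabla f=0$. Differentiating this identity and using $\Pi|_M=\mathrm{id}$ shows that $\nabla\Pi(z)$ is the orthogonal projection $P_z$ onto $T_zM$. We call

$$v_\pi(z)=P_zQ_\pi(z)$$

the **velocity** of $\pi$ at $z$.

**Lemma 2.1.** *For each compact $K\subset M$ there are $c,C,\varepsilon>0$ with the following property. Let $\theta\in U$, $z=\Pi(\theta)\in K$, $d=\|\theta-z\|\le\varepsilon$ and $\alpha\le\varepsilon$. Then $\theta^+\in U$, and $z^+=\Pi(\theta^+)$ and $d^+=\|\theta^+-z^+\|$ satisfy*

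$$
\|z^+-z-\alpha^2v_\pi(z)\|\le C\alpha^2(d+\alpha),\qquad d^+\le(1-c\alpha)d+C\alpha^2.\tag{3}
$$

*If every $\nabla f_a$ vanishes on $M$, then $\|z^+-z\|\le C\alpha^2d$ and $d^+\le(1-c\alpha)d$.*

*Proof.* By (1), $\theta^+-\theta=O(\alpha d+\alpha^2)$, so $\theta^+\in U$ for small $\varepsilon$. Expand $\Pi$ at $\theta$. The term of order $\alpha$ vanishes because $(\nabla\Pi)\nabla f=0$, and $\nabla\Pi(\theta)Q_\pi(\theta)=v_\pi(z)+O(d)$. This gives the first estimate.

Put $e=\theta-z$. From $\Pi(z+e)=z$ we get $P_ze=O(d^2)$. Hence $\langle e,\nabla^2f(z)e\rangle\ge4cd^2$ for some $c>0$ and small $\varepsilon$, and so $\|e-\alpha\nabla^2f(z)e\|\le(1-3c\alpha)d$. The second estimate follows from

$$\theta^+-z^+=e-\alpha\nabla^2f(z)e+O(\alpha d^2+\alpha^2).$$

If every $\nabla f_a$ vanishes on $M$, all gradients evaluated during the epoch are $O(d)$. Then $\theta^+=\theta-\alpha\nabla f(\theta)+O(\alpha^2d)$, and the same computations give the last claim. ∎

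We also need to enter the region where the lemma applies. Fix $\theta_0\in U$, and write $z_k=\Pi(\theta_k)$ and $d_k=\|\theta_k-z_k\|$. Given $\eta>0$, the flow from $\theta_0$ is within $\eta/2$ of $z_0$ at some finite time. By (1) and Gronwall's inequality, SGD follows the flow up to that time with error $O(\bar\alpha)$. For small $\bar\alpha$ there is therefore an epoch $k_0$ such that, for every order,

$$
d_{k_0}\le\eta,\qquad\|z_{k_0}-z_0\|=O(\bar\alpha).\tag{4}
$$

Take $\eta\le\varepsilon$. As long as $z_k$ stays in $K$, (3) gives the first bound below. If $z_k$ stays there forever, it also gives the second:

$$
d_k\le\max(\eta,C\bar\alpha/c),\qquad\limsup_k d_k\le(C/c)\limsup_k\alpha_k.\tag{5}
$$

## 3 Velocity polytope and selectable minimizers in finite-sum settings

By (3), SGD moves along $M$ on the clock $\sum\alpha_k^2$, and the permutation chooses its velocity.

**Definition 3.1.** The **velocity polytope** at $z\in M$ is $V(z)=\operatorname{conv}\{v_\pi(z)\}_\pi\subset T_zM$. We write $M_+$ for the set of $z$ such that $0$ is interior to $V(z)$ in $T_zM$.

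A point $z^*$ is **selectable from** $\theta_0$ if there is $\alpha_*>0$ with the following property. For every schedule with $\bar\alpha\le\alpha_*$, $\alpha_k\to0$ and $\sum\alpha_k^2=\infty$, some order gives $\theta_k\to z^*$.

**Theorem 3.2.** *Let $\theta_0\in U$.*

*(a) If $z_0=\Pi(\theta_0)$ and $z^*$ lie in the same connected component of $M_+$, then $z^*$ is selectable from $\theta_0$. For a small constant learning rate $\alpha$, some order gives $\limsup_k\|\theta_k-z^*\|=O(\alpha)$.*

*(b) If $\alpha_k\to0$, $\sum\alpha_k^2=\infty$ and $\theta_k\to z^*\in M$ under some order, then $0\in V(z^*)$.*

*Proof.* (a) The function $z\mapsto\min_{e\in T_zM,\|e\|=1}\max_\pi\langle e,v_\pi(z)\rangle$ is continuous, and it is positive exactly on $M_+$. So $M_+$ is open in $M$, and a path in $M_+$ joins $z_0$ to $z^*$. Let $K\subset M_+$ be a compact neighborhood of the path in $M$. There is $b>0$ such that

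$$\max_\pi\langle e,v_\pi(z)\rangle\ge b\|P_ze\|\qquad(z\in K,\ e\in\mathbb R^D).$$

Choose $\tau>0$ so small that any $z\in M$ within $2\tau$ of a point $\zeta$ of the path lies in $K$ and satisfies $\|P_z(\zeta-z)\|\ge\|\zeta-z\|/2$. Pick points $\zeta_0=z_0,\zeta_1,\dots,\zeta_J=z^*$ on the path with consecutive distances at most $\tau$.

Take $\eta$, and then $\bar\alpha$, small. By (4) and (5), we then have $\|z_{k_0}-\zeta_0\|\le\tau$, and $C(d_k+\alpha_k)\le b/4$ as long as $z_k$ stays in $K$.

From epoch $k_0$ on, keep a current target $\zeta$, initially $\zeta_0$, and choose $\pi_k$ to maximize $\langle\zeta-z_k,v_\pi(z_k)\rangle$. Write $\ell=\|\zeta-z_k\|$ and $\ell^+=\|\zeta-z_{k+1}\|$. If $\ell\le2\tau$, then (3) gives

$$(\ell^+)^2\le\ell^2-\tfrac b2\alpha_k^2\ell+C_1\alpha_k^4.$$

Treating the cases $\ell\ge4C_1\alpha_k^2/b$ and $\ell<4C_1\alpha_k^2/b$ separately, we obtain

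$$
\ell^+\le\max\left(\ell-\tfrac b8\alpha_k^2,\ C_2\alpha_k^2\right).\tag{6}
$$

Assume $C_2\bar\alpha^2\le\tau$. Whenever $\ell\le\tau$ and the target is not the last one, move to the next target. By (6), the bound $\ell\le2\tau$ persists, so $z_k$ stays in $K$.

Since $\sum\alpha_k^2=\infty$, each change of target takes finitely many epochs. Once the target is $z^*$, (6) gives $\limsup\|z_k-z^*\|\le C_2\limsup\alpha_k^2$. Together with (5), this proves both claims.

(b) If $0\notin V(z^*)$, there is a vector $e$ with $\langle e,v_\pi(z^*)\rangle\ge2$ for all $\pi$. By (3), $\langle e,z_{k+1}-z_k\rangle\ge\alpha_k^2$ for all large $k$. This contradicts the convergence of $z_k$. ∎

The next theorem gives two situations in which no order has this power.

**Theorem 3.3.** *For each $\theta_0\in U$ there are $C',\varepsilon'>0$ such that the following hold for every order.*

*(a) If $\bar\alpha+\sum\alpha_k^2\le\varepsilon'$, then $\theta_k$ converges to a point of $M$ within $C'(\bar\alpha+\sum\alpha_k^2)$ of $\Pi(\theta_0)$.*

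*(b) If every $\nabla f_a$ vanishes on $M$ and $\bar\alpha\le\varepsilon'$, then $\theta_k$ converges to a point of $M$ within $C'\bar\alpha$ of $\Pi(\theta_0)$.*

*Proof.* Apply Lemma 2.1 to a compact neighborhood $K$ of $z_0$ in $M$, starting from (4). In case (a), $\|z_{k+1}-z_k\|=O(\alpha_k^2)$. In case (b), $c\alpha_kd_k\le d_k-d_{k+1}$, so the increments $\|z_{k+1}-z_k\|$ sum to at most $C\bar\alpha\eta/c$. In both cases $z_k$ stays in $K$ for small $\varepsilon'$, and it converges with the stated bound. Finally $d_k\to0$, by (5) in case (a) and by contraction in case (b). ∎

**Interpretation:** Reversing $\pi$ changes the sign of the bracket term in (2). So $V(z)$ is symmetric about $-P_z\nabla R(z)$, which is the mean velocity under random reshuffling. The regularizer sets the center of the polytope and the brackets set its shape. On $M_+$ the brackets outweigh the regularizer in every direction. For $\alpha_k=\alpha_0(k+1)^{-\gamma}$ with small $\alpha_0$, the order controls the limit when $0<\gamma\le1/2$. It moves the limit by only $O(\alpha_0)$ when $1/2<\gamma\le1$.

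## 4 Velocity polytope and label disagreement in regression settings

Consider a smooth model $\varphi(x;\theta)$ and inputs $x_1,\dots,x_m$ with $m<D$. Example $a$ has input $x_{i(a)}$, label $y_a$ and loss $f_a=\frac12(\varphi(x_{i(a)};\theta)-y_a)^2$. Input $x_i$ occurs $n_i\ge1$ times, with mean label $\bar y_i$. Up to a constant,

$$f=\tfrac12\sum_in_i(\varphi(x_i;\theta)-\bar y_i)^2.$$

Let $g(x)$ and $H(x)$ be the gradient and Hessian of $\varphi(x;\cdot)$, and write $g_i=g(x_i)$ and $H_i=H(x_i)$. From now on, $M$ is the set of **regular global minimizers**. These are the parameters at which $\varphi(x_i;\theta)=\bar y_i$ for all $i$ and $g_1,\dots,g_m$ are linearly independent. It is a manifold of dimension $D-m$ on which $\nabla^2f=\sum_in_ig_ig_i^\top$, so the previous sections apply.

On $M$, example $a$ has residual $r_a=\bar y_{i(a)}-y_a$. If all residuals vanish, Theorem 3.3(b) applies. We therefore assume that each of the first $m_0$ inputs carries at least two different labels, as happens with repeated noisy measurements. The other inputs may be noiseless.

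**Definition 4.1.** The **disagreement** of the dataset is

$$\Gamma=\frac{\min_{i\le m_0}\rho_i^2}{\sum_ar_a^2},\qquad\text{where }\rho_i=\frac12\sum_{a:\,i(a)=i}|r_a|.$$

A parameter $\theta$ is **spanning** if the vectors $g_i(\theta)$ for $i\le m$ and $[g_i,g_j](\theta)$ for $i,j\le m_0$ together span $\mathbb R^D$.

Being spanning does not depend on the labels. The disagreement grows with the amount of data. For instance, taking $k$ copies of a dataset multiplies it by $k$.

**Proposition 4.2.** *For each compact set $K$ of spanning parameters there is $\Gamma_0$, depending only on $K$, the model and the inputs, such that $M\cap K\subset M_+$ for every dataset with $\Gamma\ge\Gamma_0$.*

*Proof.* Fix $z\in M\cap K$. Since $P_zg_j=0$, examples $a,a'$ with inputs $x_i,x_j$ satisfy

$$P_z\nabla^2f_{a'}\nabla f_a=r_ar_{a'}P_zH_jg_i.$$

The residuals of each input sum to zero. So for every $\pi$, the pairs of examples with a common input contribute $-\frac12\sum_ar_a^2P_zH_{i(a)}g_{i(a)}$ to $v_\pi$.

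Given distinct $i,j\le m_0$, begin the epoch with four groups of examples:

1. those of $x_i$ with positive residual;
2. those of $x_j$ with positive residual;
3. the remaining examples of $x_i$;
4. the remaining examples of $x_j$.

Their total residuals are $\rho_i,\rho_j,-\rho_i,-\rho_j$. List the other examples afterwards, grouped by input. Each of these later groups has total residual zero and contributes no cross terms. Hence

$$v_\pi(z)=\rho_i\rho_jP_z[g_i,g_j]-\tfrac12\sum_ar_a^2P_zH_{i(a)}g_{i(a)}.$$

Exchanging $i$ and $j$ changes the sign of the first term.

By compactness there is $b>0$ such that, at every point of $K$, each unit vector $e$ orthogonal to all the $g_i$ has $|\langle e,[g_i,g_j]\rangle|\ge b$ for some $i,j\le m_0$. Let $B$ bound the norms $\|H_ig_i\|$ on $K$. For each unit $e\in T_zM$,

$$\max_\pi\langle e,v_\pi(z)\rangle\ge(b\Gamma-B/2)\sum_ar_a^2.$$

Any $\Gamma_0>B/(2b)$ works. ∎

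**Remark 4.3.** The four groups move the predictions around a small loop, and the parameters fail to return by a Lie bracket. This is the classical commutator maneuver of geometric control [19]. For linear models and for the commuting parametrizations of [12], the brackets vanish and $V(z)$ is a single point.

## 5 Lie brackets and spanning parameters in deep network settings

We now consider networks with $L\ge1$ hidden layers of width $N$, on inputs in $\mathbb R^p$ with $p\ge N\ge3$:

$$\varphi(x;\theta)=w^\top\sigma(W_L\,\sigma(\cdots\sigma(W_1x))),\qquad D=pN+(L-1)N^2+N.$$

All layers are trained. The activation $\sigma$ is real analytic. We assume that $\sigma(t)-\max(t,0)$ and its first two derivatives decay exponentially as $|t|\to\infty$. Softplus, GELU and SiLU satisfy these assumptions. Put

$$m_*=19\big(p+(L-1)N\big)\le19D/N.$$

**Theorem 5.1.** *If $m_0\ge m_*$, then $\theta$ is spanning for Lebesgue almost every $(\theta,x_1,\dots,x_m)$.*

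The proof uses inputs that lie on the kinks of many neurons at once. Reading weights from single kinks is familiar from the reverse engineering of ReLU networks [20]. The arrangement of kinks below comes from the theory of cyclic polytopes [21].

*Proof.* The minors of the matrix of gradients and brackets are analytic in $(\theta,x_1,\dots,x_m)$. It therefore suffices to find one parameter and at most $m_*$ inputs whose gradients and brackets span.

**Step 1: choice of the parameter.** For a neuron $\nu$ of layer $l$, let $\lambda_\nu$ be the linear form given by the corresponding row of $W_l\cdots W_1$. Let $\delta_\nu$ be the corresponding entry of $w^\top W_L\cdots W_{l+1}$. Put $q=\lfloor(N-1)/2\rfloor$. Call $\theta$ **exposed** if:

- (E1) every $W_l$ has rank $N$;
- (E2) every $\delta_\nu$ is nonzero;
- (E3) for each set $S$ of at most $q$ neurons of one layer, the following set is nonempty:
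$$F_S=\{x:\lambda_\nu(x)=0\text{ for }\nu\in S,\ \lambda_\nu(x)>0\text{ for all other neurons }\nu\}.$$

The set $F_S$ is open in the common kernel of the forms $\lambda_\nu$, $\nu\in S$.

To construct an exposed parameter, assign distinct reals $c_\nu$ to the $LN$ neurons. Let $A_l$ be the Vandermonde matrix with rows $(1,c_\nu,\dots,c_\nu^{N-1})$ for $\nu$ in layer $l$. Take $W_1=[A_1\ \ 0]$ and $W_l=A_lA_{l-1}^{-1}$. Then (E1) holds, and (E2) holds for generic $w$. Moreover, $\lambda_\nu(x)$ is the value at $c_\nu$ of the polynomial whose coefficients are the first $N$ coordinates of $x$. The polynomial $\prod_{\nu\in S}(t-c_\nu)^2$ has degree at most $N-1$, which gives (E3).

The remaining steps work at any exposed $\theta$. Let $\bar x\in F_S$ and $\xi\in\mathbb R^p$, and take $x=\beta\bar x+\xi$ with $\beta\to+\infty$. By induction on the layers, neuron $\nu$ has preactivation $\beta\lambda_\nu(\bar x)+O(1)$. Replacing $\sigma$ by the identity at all neurons outside $S$ gives the function

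$$
\varphi_S(x;\theta)=\lambda(x)+\sum_{\nu\in S}\delta_\nu\,\sigma(\lambda_\nu(x)),\tag{7}
$$

where $\lambda$ is a linear form whose coefficients are polynomials in $\theta$.

The first two $\theta$-derivatives of either network are polynomials in $x$, $\theta$, and the values and first two derivatives of the activations. All these quantities are $O(\beta)$, and they differ between the two networks by exponentially small amounts. So at $x$, the gradients and Hessians of $\varphi$ and $\varphi_S$ differ by $o(1)$.

**Step 2: the vectors $g(x)$, $x\in\mathbb R^p$, span $\mathbb R^D$.** Let $v$ be orthogonal to all of them, and let a dot denote differentiation in the direction $v$. Apply (7) with $S=\{\nu\}$ and put $t=\lambda_\nu(\xi)$. Then

$$
\beta\Big(\dot\lambda(\bar x)+\delta_\nu\sigma'(t)\dot\lambda_\nu(\bar x)\Big)+\Big(\dot\lambda(\xi)+\dot\delta_\nu\sigma(t)+\delta_\nu\sigma'(t)\dot\lambda_\nu(\xi)\Big)\longrightarrow0.
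$$

Both parentheses must vanish for all $\xi$ and all $\bar x\in F_{\{\nu\}}$. Since $\sigma'$ is not constant and $\delta_\nu\neq0$, the first one shows that $\dot\lambda_\nu$ and $\dot\lambda$ vanish on $F_{\{\nu\}}$. Thus $\dot\lambda_\nu=a\lambda_\nu$ and $\dot\lambda=b\lambda_\nu$ for some scalars $a,b$. The second parenthesis becomes

$$bt+\dot\delta_\nu\sigma(t)+a\delta_\nu t\sigma'(t)=0\qquad(t\in\mathbb R).$$

Letting $t\to-\infty$ gives $b=0$, and letting $t\to+\infty$ gives $\dot\delta_\nu=-a\delta_\nu$. The function $t\sigma'(t)-\sigma(t)$ is not identically zero, because $\sigma$ is analytic and not linear. So $a=0$, and $\dot\lambda_\nu=0$ and $\dot\delta_\nu=0$ for every neuron. In the last layer this gives $\dot w=0$.

By (E1) and induction on $l$, the map

$$v\mapsto\big((\dot\lambda_\nu)_\nu,\ \dot w\big)\tag{8}$$

is injective. Hence $v=0$.

**Step 3: one input yields $q$ bracket directions.** Call a pair $(S,\bar x)$ with $|S|=q$ and $\bar x\in F_S$ a **probe**. Choose $t_0$ with $\sigma''(t_0)\ne0$. By (E1) there is $\xi$ with $\lambda_\nu(\xi)=t_0$ for all $\nu\in S$. Put $e_\nu(\bar x)=\nabla_\theta\lambda_\nu(\bar x)$. At $x=\beta\bar x+\xi$, (7) gives

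$$g(x)=O(\beta),\qquad H(x)=\beta^2\sigma''(t_0)\sum_{\nu\in S}\delta_\nu\,e_\nu(\bar x)e_\nu(\bar x)^\top+O(\beta).$$

For any fixed input $x'$, it follows that

$$
\beta^{-2}[g(x'),g(x)]\longrightarrow\sigma''(t_0)\sum_{\nu\in S}\delta_\nu\langle e_\nu(\bar x),g(x')\rangle\,e_\nu(\bar x).\tag{9}
$$

Let $l$ be the layer of $S$. The $W_l$-component of $e_\nu(\bar x)$ is supported on row $\nu$, where it equals $W_{l-1}\cdots W_1\bar x\neq0$. So the vectors $e_\nu(\bar x)$, $\nu\in S$, are linearly independent. By Step 2, so are the analytic functions $x'\mapsto\langle e_\nu(\bar x),g(x')\rangle$.

Therefore, for almost every choice of $q$ reference inputs $x'$, the limits (9) have the same span as the vectors $e_\nu(\bar x)$, $\nu\in S$. One choice of reference inputs serves any finite family of probes.

**Step 4: choice of the probes.** We choose probes so that every $v$ orthogonal to the corresponding vectors $e_\nu(\bar x)$ satisfies

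$$\dot\lambda_\nu\in\mathbb R\lambda_\nu\quad\text{for all neurons }\nu.\tag{10}$$

Note that $\langle v,e_\nu(\bar x)\rangle=\dot\lambda_\nu(\bar x)$.

We treat one layer at a time. In the first layer, $\dot\lambda_\nu$ lies in the space $E$ of all linear forms, of dimension $h=p$. Once (10) holds for the first layer, every later $\dot\lambda_\nu$ lies in the row space of $W_1$. For the later layers we take this row space as $E$, with $h=N$.

For each neuron $\nu$ of the layer, let $E_\nu\subset E$ consist of the forms that vanish at $\bar x$ for all probes $(S,\bar x)$ chosen so far with $\nu\in S$. It always contains $\lambda_\nu$.

Draw the next $S$ uniformly among the $q$-subsets of the layer. A form outside $\operatorname{span}\{\lambda_\mu:\mu\in S\}$ is nonzero at almost every point of $F_S$. So we can choose $\bar x\in F_S$ such that $\dim E_\nu$ drops for every $\nu\in S$ for which $E_\nu$ is not contained in that span.

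Suppose that $E_\nu\ne\mathbb R\lambda_\nu$ before the draw, and fix a form in $E_\nu\setminus\mathbb R\lambda_\nu$. If it is a combination of the forms of the layer, its unique expansion involves some $\nu'\ne\nu$. Otherwise, let $\nu'\neq\nu$ be any neuron of the layer. In both cases $\dim E_\nu$ drops on the event $\{\nu\in S,\ \nu'\notin S\}$. Given the past, this event has probability

$$\frac{q(N-q)}{N(N-1)}\ge\frac14.$$

After $16h$ draws, Hoeffding's inequality bounds the probability that $E_\nu\ne\mathbb R\lambda_\nu$ by

$$\Pr\big[\mathrm{Bin}(16h,\tfrac14)<h\big]\le e^{-9h/8}<1/N.$$

By a union bound, some $16h$ probes work for all $N$ neurons. Over all layers, $16(p+(L-1)N)$ probes give (10).

**Step 5: conclusion.** By (10) and the injectivity of (8), the limits (9) span a subspace of codimension at most $(L+1)N$. By Step 2, the gradients at $(L+1)N$ further inputs complete it to $\mathbb R^D$. Spanning is an open condition, so it persists for large finite $\beta$. Since $N\le p$, the number of inputs used is

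$$16\big(p+(L-1)N\big)+q+(L+1)N\le m_*.\qquad∎$$

**Remark 5.2.** A spanning parameter can exist only if $m+\binom{m_0}2\ge D$. For $m\le D/2$ this forces $m_0\ge\sqrt D$. When $p=N$ we have $m_*\le19\sqrt{LD}$, so at fixed depth Theorem 5.1 is optimal up to a constant factor.

## 6 Data order and learned predictions in deep network settings

We now combine these results for the networks of Section 5, with $m_*\le m_0\le m<D$. The first theorem concerns the centered and rescaled model of lazy training [22],

$$\psi(x;\theta)=\kappa\big(\varphi(x;\theta)-\varphi(x;\theta_0)\big).$$

It needs no assumption on the loss landscape.

**Theorem 6.1.** *The following holds for almost every choice of the initialization $\theta_0$, the training inputs $x_1,\dots,x_m$ and the test inputs $x_{m+1},\dots,x_D$.*

*Draw examples $(x,y)$ i.i.d. from a distribution whose inputs have support $\{x_1,\dots,x_m\}$. Assume that $\mathbb Ey^2<\infty$ and that $\operatorname{Var}(y\mid x=x_i)>0$ for $i\le m_0$. Let $y^*_{m+1},\dots,y^*_D$ be arbitrary real numbers, and fix $\kappa$ large enough.*

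*Then, almost surely, for all large $n$ the loss of $\psi$ on the first $n$ examples has a global minimizer $z^*$ that is selectable from $\theta_0$ and satisfies*

$$\psi(x_j;z^*)=y_j^*\qquad(m<j\le D).$$

*Proof.* By Theorem 5.1, Step 2 of its proof and analyticity, almost every choice makes $\theta_0$ spanning and makes $g(x_1),\dots,g(x_D)$ a basis at $\theta_0$. The map

$$\Theta(\theta)=\big(\varphi(x_i;\theta)-\varphi(x_i;\theta_0)\big)_{i\le D}$$

is then a chart near $\theta_0$. Let $K$ correspond in this chart to a closed ball about $0$. Take the ball so small that all points of $K$ are spanning and the singular values of $\nabla\Theta$ are at least some $s>0$ on $K$. The models $\varphi$ and $\psi$ have the same spanning parameters.

Let $\mathcal E=\frac12\sum_{i\le m}n_i(\kappa\Theta_i-\bar y_i)^2$ be the excess loss. On $K$ we have $\|\nabla\mathcal E\|\ge\kappa s\sqrt{2\mathcal E\min_in_i}$. While the gradient flow from $\theta_0$ stays in $K$, the excess loss therefore decays exponentially. Integrating the derivative of $\sqrt{\mathcal E}$ bounds the length of the trajectory by

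$$\frac{\|\bar y\|}{\kappa s}\sqrt{\frac{\max_in_i}{\min_in_i}}.$$

By the strong law of large numbers, almost surely for all large $n$, both $\|\bar y\|$ and the ratio under the root are bounded by deterministic constants. For large $\kappa$ the flow thus stays in $K$ and converges to some $z_0\in M\cap K$. For large $\kappa$, the point $z^*=\Theta^{-1}(\bar y/\kappa,y^*/\kappa)$ also lies in $M\cap K$. This set is an affine slice of a ball in the chart, so it is connected.

The strong law also shows that $\rho_i/n$ for $i\le m_0$ and $\sum_ar_a^2/n$ converge to positive finite limits. Hence $\Gamma\to\infty$. Proposition 4.2 gives $M\cap K\subset M_+$ for large $n$, and Theorem 3.2(a) concludes. ∎

The second theorem concerns the unscaled network $\varphi$. We fix the input frequencies $n_i/n$. Together with the inputs and the mean labels, they determine $M$, $U$ and $\Pi$.

**Theorem 6.2.** *The following hold for almost all inputs, almost all mean labels $\bar y\in\mathbb R^m$, and almost every $\theta_0\in U$.*

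*(a) The spanning points form an open subset of full measure in $M$, and it contains $\Pi(\theta_0)$. Let $\Omega$ be the connected component of $\Pi(\theta_0)$ in this subset. Each $z^*\in\Omega$ is selectable from $\theta_0$ once the disagreement $\Gamma$ is large enough.*

*(b) If $L=1$, $p>N$ and $m_0\ge46p$, then $\Omega$ has full measure in the connected component of $M$ that contains $\Pi(\theta_0)$.*

*Proof.* We use the following fact [23]. The zero set of a nonzero analytic function on a connected analytic manifold is a countable union of connected analytic submanifolds of positive codimension.

(a) By Theorem 5.1, for almost all inputs the set $Z$ of non-spanning parameters is such a zero set in $\mathbb R^D$. Apply Sard's theorem to $\theta\mapsto(\varphi(x_i;\theta))_{i\le m}$ on each of its submanifolds. For almost all $\bar y$, a submanifold of codimension $j$ in $\mathbb R^D$ then meets $M$ in a submanifold of codimension $j$ in $M$, or not at all. So $Z\cap M$ is closed and null in $M$.

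The map $\Pi$ is a submersion near $M$. It is invariant under the flow, so it is a submersion on all of $U$. Hence $\Pi(\theta_0)\notin Z$ for almost every $\theta_0\in U$. Now join $\Pi(\theta_0)$ to $z^*$ by a path in $\Omega$, apply Proposition 4.2 to the path, and use Theorem 3.2(a).

(b) We show that $Z$ has codimension at least two for almost all inputs. By the argument in (a), the same then holds for $Z\cap M$ in $M$. A closed countable union of submanifolds of codimension at least two does not disconnect a connected manifold, so this proves (b).

Let $Z_0$ be the set where $W_1$ has rank less than $N$ or two entries of $w$ vanish. It has codimension at least two because $p>N$. We claim that at each $\theta\notin Z_0$, the gradients and brackets of some $23p$ inputs span $\mathbb R^D$.

For $L=1$, (E1) implies (E3). If no entry of $w$ vanishes, then $\theta$ is exposed and the claim was proved in Section 5.

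Suppose instead that exactly one entry $w_\mu$ vanishes, and let $v$ be orthogonal to all $g(x)$. Step 2 applies to each $\nu\ne\mu$ and gives $\dot\lambda_\nu=0$ and $\dot w_\nu=0$. What remains is $\dot w_\mu\sigma(\lambda_\mu(x))\equiv0$, so $\dot w_\mu=0$. The gradients therefore span all coordinates except row $\mu$ of $W_1$. On that row, $[g(x),g(x')]$ equals

$$\sigma(t)\sigma'(t')\,x'-\sigma(t')\sigma'(t)\,x,\qquad t=\lambda_\mu(x),\quad t'=\lambda_\mu(x').$$

Let $e\in\mathbb R^p$ be orthogonal to all these vectors. Fixing $x'$ with $\sigma(t')\ne0$ gives $\sigma'(t)\langle e,x\rangle=b\,\sigma(t)$ for all $x$ and some scalar $b$. Hence $\langle e,\cdot\rangle=a\lambda_\mu$ with $at\sigma'(t)=b\,\sigma(t)$. Letting $t\to+\infty$ gives $a=b$, and then $a=0$ as in Step 2. So the gradients and brackets over all inputs span $\mathbb R^D$.

Steps 3 and 4 still apply to the neurons $\nu\ne\mu$, since the term of $\mu$ in (9) is zero. They use at most $17p$ inputs and leave codimension at most $2N+p\le3p$. Each missing dimension costs at most two more inputs. This proves the claim.

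Now take two disjoint blocks $X,X'$ of $23p$ inputs among the first $m_0$. Let $Z(X)$ and $Z(X')$ be the sets where their respective gradients and brackets fail to span, so that $Z\subset Z(X)\cap Z(X')$. For almost every $X$, the set $Z(X)$ is a countable union of connected analytic submanifolds of positive codimension.

On each one of codimension one, pick a point outside $Z_0$. By the claim and analyticity, almost every $X'$ spans at all these countably many points. Then $Z(X')$ meets each of these hypersurfaces in a proper analytic subset, and $Z$ has codimension at least two.

Finally, Fubini's theorem applies because the exceptional inputs form a Borel set. Indeed, $\dim Z\ge D-1$ exactly when the part of $Z$ in some closed ball of integer radius, projected to some coordinate hyperplane, contains some rational ball. This is a countable union of closed conditions on the inputs. ∎

**Interpretation:** For $p=N=1000$ and $L=4$, the network has about four million parameters. If it is trained on enough noisy labels of $80{,}000$ inputs, Theorem 6.1 lets the order set more than $3.9$ million test predictions. No example is altered, dropped or used twice in an epoch. The end-of-epoch training loss obeys the same bound as under any other order that stays in $K$, since (5) does not depend on the permutations. Training is deterministic once the order is fixed, so the order can be computed in advance from the data, the schedule and $\theta_0$.

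## 7 Conclusion

We showed that the data order can decide which global minimizer SGD converges to. The mechanism has three ingredients: labels that disagree, gradients that do not commute, and learning rates whose squares are not summable. In deep networks, the Lie brackets of a small number of generic inputs supply every direction along the manifold of minimizers. With enough data they outweigh the flatness regularizer, so the preference for flatness established for random orders can be overridden by the order alone.

Our thresholds on the disagreement and the learning rate come from compactness, and we give no quantitative bounds for them. With two or more hidden layers, we also do not know whether the null set of non-spanning parameters can disconnect a component of the minimizers.

## References

[1] D. Barrett and B. Dherin. Implicit gradient regularization. *ICLR*, 2021.

[2] S. Smith, B. Dherin, D. Barrett and S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

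[3] P. Beneventano. On the trajectories of SGD without replacement. arXiv preprint, 2023.

[4] G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

[5] A. Damian, T. Ma and J. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

[6] Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[7] I. Shumailov, Z. Shumaylov, D. Kazhdan, Y. Zhao, N. Papernot, M. Erdogdu and R. Anderson. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

[8] B. Dherin. Implicit biases in multitask and continual learning from a backward error analysis perspective. arXiv preprint, 2023.

[9] A. Rukhovich, A. Podolskiy and I. Piontkovskaya. Commute your domains: trajectory optimality criterion for multi-domain learning. arXiv preprint, 2025.

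[10] J. Sweeney. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.

[11] J. Sweeney. Commutator memory: sparse, path-local reading and steering in language models. arXiv:2609.34348, 2026.

[12] Z. Li, T. Wang, J. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*, 2022.

[13] S. Marcotte, R. Gribonval and G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. *NeurIPS*, 2023.

[14] J. Zhao, T. Luo and Y. Zhang. Architecture induces structural invariant manifolds of neural network training dynamics. arXiv preprint, 2025.

[15] S. Liu, D. Papailiopoulos and D. Achlioptas. Bad global minima exist and SGD can reach them. *NeurIPS*, 2020.

[16] K. Falconer. Differentiation of the limit mapping in a dynamical system. *Journal of the London Mathematical Society*, 1983.

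[17] S. Arora, Z. Li and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

[18] G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.

[19] R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS, 2002.

[20] D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

[21] D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics* 7, 1963.

[22] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[23] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67, 1988.
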